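# Absorbing the Ghost Error: Threshold Networks Approximately Fit Two Real Labels per Weight on Gaussian Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Begin with a count. A trained layer $W\in\mathbb R^{M'\times M}$ has $MM'$ weights, so its rate matrix $R=(G^TG)\odot(X^TX)$ has rank at most $MM'$. With $D>MM'$ data points, part of the error, called ghost error, cannot move while $R$ is fixed. We show that threshold activations let an efficient algorithm remove this error, and we find how far this goes. Our algorithms assume standard Gaussian features, bounded labels chosen independently of them, and widths $1\ll M'\ll M$.

**Threshold activations:** for $D/(MM')\to\rho<2$, a two-layer sign network with fixed output weights $4/\sqrt{M'}$ can be trained, with high probability, to mean squared error $\varepsilon$ in $O(\log(1/\varepsilon))$ passes over the data. The constant 2 is optimal: for $\rho>2$ and random labels, every such network with output weights of bounded Euclidean norm has error bounded away from zero.

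**Lipschitz activations:** for every non-affine Lipschitz activation, with bounded weights and a large enough constant output scale, the corresponding threshold is exactly 1.

**Depth:** with $\ell$ layers of threshold gates, and large enough constant fan-in and output scale, training only the first layer attains every $\rho<2^\ell$.

The algorithm follows gradients of a smoothed network while the smoothing is removed. It is not plain gradient descent.

## 1 Introduction

How many labels can an efficient algorithm store in each weight? The paper on the Hadamard rate matrix [S] describes two obstacles to training a layer. An underparameterized layer leaves ghost error in the null space of $R$. An insensitive, Boolean activation supplies no gradient. Open Problem 6 of [S] asks whether ghost error can be driven to zero by rotating $R$. Its Section 17.6 explains the difficulty: the steps shrink as training proceeds, and the rotation dies out with them.

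We show that the second obstacle can remove the first. A threshold unit has no useful gradient, but its Gaussian smoothing does. Each time the smoothing is reduced by a constant factor, that gradient acquires a new orthogonal component of comparable size. The rate matrix therefore keeps rotating however small the steps become.

**The Model:** We train $W$ in $f_3(Wx)$, where the readout $f_3$ is a fixed sum of identical units. The *load* is $\rho=\lim D/(MM')$. All positive results concern Gaussian features, labels in $[-1,1]$ independent of the features, and $1\ll M'\ll M$.

**Contributions.**

1. **Two labels per weight (Proved).** Two-layer threshold networks can be trained to any fixed error at every load below 2. At loads above 2, random labels cannot be fitted to arbitrarily small error with bounded output norm, on any features. The computational and information-theoretic thresholds coincide.
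2. **Roughness sets the load (Proved).** A bounded activation whose Gaussian noise sensitivity is asymptotic to $cs^H$, with $0<H<1$, attains every load below $1/H$ at a large enough output scale. For non-affine Lipschitz activations with bounded weights, the threshold is 1. In that case no algorithm, stochastic gradient descent included, absorbs the ghost error of random labels.
3. **Each threshold layer doubles the attained load (Lower bound proved).** Majority trees of large constant fan-in, with $\ell$ threshold layers, attain every load below $2^\ell$.

**The method has three parts:**

- **Steering:** each pass adds fresh Gaussian noise and a chosen correction to every point's pre-activation. The same weights can be reused as long as successive corrections are orthogonal.
- **Coarse-to-fine control:** at each scale, one correction cancels part of the new noise. A second uses the new gradient component to reduce the old error.
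- **A matching count:** a multilevel sampling argument bounds the number of distinguishable output vectors.

**Relation to prior work.** Cover [1965] showed that one threshold unit stores two *binary* labels per weight. For two layers, Baum [1988] stores one binary label per weight. For *real* labels, Bubeck et al. [2020] reach load $1/4$ with ReLUs, and Madden and Thrampoulidis [2023] reach $1/2$ with smooth activations. Daniely [2020] and Montanari and Zhong [2020] come within logarithmic factors of the parameter count by linearizing the network. A fixed linearization cannot exceed load 1. Several of these results give exact fits on more general data than ours. Vardi et al. [2022] exceed the parameter count by bit extraction in ReLU networks whose depth grows with $D$. We know of no earlier efficient method that exceeds one real label per weight in a two-layer threshold network.

The algorithm descends from the work of Subag [2021] and Montanari [2019] on spin glasses. Steering is a version of the incremental message passing of El Alaoui and Sellke [2022] and Montanari and Zhou [2024]. We prove it directly with the conditioning method of Bolthausen [2014].

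The closest work is Montanari and Subag [2023], on Gaussian equations with smooth covariance. Our condition (1) plays the role of their energy equation. We treat an actual network with a singular covariance, where the algorithm passes the parameter count and meets a matching converse. The exponent $1/H$ is familiar from images of fractional Brownian fields [Kahane 1985]. We also borrow cancelling initialization from Chizat et al. [2019] and a sampling idea from Makovoz [1996].

**Reading guide.** Part I builds the algorithm for a general unit. Part II computes the loads it attains. Part III proves the converses.

## 2 Notation and the Model

**Network:** Fix a *unit* $\phi:\mathbb R^p\to\mathbb R$ that is either bounded and measurable, or Lipschitz. Assume it is not almost everywhere affine. For even $N$, put $M'=Np$ and

$$f_3(z)=\frac{\kappa}{\sqrt N}\sum_{i=1}^N(-1)^i\phi(z_i),\qquad z_i\in\mathbb R^p.$$

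The constant $\kappa$ is the *gain*. For odd $\phi$, the signs can be absorbed into $W$. The error is

$$\bar{\mathcal E}(W)=\frac1D\sum_d\big(f_3(Wx_d)-y_d\big)^2.$$

**Gaussian regime:** The $x_d$ are independent $N(0,I_M)$ vectors. The labels $y_d\in[-1,1]$ are arbitrary but fixed independently of the features. We let $N\to\infty$, $M'/M\to0$ and $D/(MM')\to\rho>0$.

**Attaining a load:** A *pass* multiplies the data matrix, and its transpose, by a matrix with at most $M'$ columns. It costs $O(DMM')$ real arithmetic operations, as a gradient step does. We say that *load $\rho$ is attained to error $\varepsilon$* if, in the Gaussian regime, a randomized algorithm with a bounded number of passes achieves $\bar{\mathcal E}\le\varepsilon$ with probability tending to one.

**Smoothing:** For $0<s<1$, let $z\sim N(0,(1-s)I_p)$ and $g\sim N(0,I_p)$ be independent.

| Entity | Definition |
|---|---|
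| Smoothed unit | $\phi_s(u)=\mathbb E\,\phi(u+\sqrt s\,g)$ |
| Noise sensitivity | $\omega(s)=\mathbb E\,(\phi(z+\sqrt s\,g)-\phi_s(z))^2$ |
| Gradient moment | $\Sigma(s)=\mathbb E\,\nabla\phi_s(z)\nabla\phi_s(z)^T$ |

The algorithm evaluates $\phi_s$ and $\nabla\phi_s$. For our threshold networks, both are explicit in the error function.

We use the following standard facts.

- Each $\phi_s$ has bounded first and second derivatives.
- Evaluated on a Brownian motion at time $1-s$, both $\phi_s$ and $\nabla\phi_s$ are martingales as $s$ decreases. Also $\operatorname{tr}\Sigma(s)=\omega'(s)$.
- The Hermite expansion gives $\omega(s)=\sum_jw_j(1-(1-s)^j)$ with summable $w_j\ge0$. Hence $\omega(0+)=0$, $\omega''<0$, and both $\omega'$ and $|\omega''|$ are nonincreasing.

## 3 Table of Results

| Unit | Attained in the Gaussian regime | Impossible for random labels |
|---|---|---|
| Lipschitz, non-affine | $\rho<1$ | $\rho>1$ (bounded weights) |
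| Threshold | $\rho<2$ | $\rho>2$ (bounded output norm) |
| $\omega(s)\sim cs^H$, $0<H<1$ | $\rho<1/H$ | $\rho>1/H$ (if $H$-Hölder, bounded weights) |
| $\ell$ threshold layers, large fan-in | $\rho<2^\ell$ | open for $\ell\ge2$ |

**Theorem 1 (Two Labels per Weight).** *Let $\phi=\operatorname{sign}$ and fix $\kappa\ge4$.*

1. ***Algorithm:*** *Every load $\rho<2$ is attained to every error $\varepsilon\in(0,\frac12)$, using $O_{\rho,\kappa}(\log(1/\varepsilon))$ passes.*
2. ***Converse:*** *For $\rho>2$ there is $\varepsilon_0(\rho,\kappa)>0$ with the following property. Let the features be arbitrary, with $D\ge\rho MM'$, $M\to\infty$ and $\log M'=o(M)$. Draw the labels independently and uniformly from $[-1,1]$. With probability tending to one, every network $\sum_{j\le M'}v_j\operatorname{sign}(w_j^Tx+\theta_j)$ with $\|v\|_2\le\kappa$ has error at least $\varepsilon_0$.*

**Theorem 2 (General Activations).** *Let $p=1$.*

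1. ***Algorithm:*** *Suppose $\rho<1$, or suppose $\omega(s)\sim cs^H$ as $s\to0$, with $c>0$, $0<H<1$ and $\rho<1/H$. For every sufficiently large fixed gain, load $\rho$ is attained to every error $\varepsilon>0$, with rows of $W$ of norm at most 1.*
2. ***Converse:*** *Suppose $|\phi(u)-\phi(u')|\le L|u-u'|^{H}$ with $0<H\le1$. Then the conclusion of Theorem 1.2 holds for $\phi$ and $\rho>1/H$, on Gaussian features, among networks that also satisfy $\|(w_j,\theta_j)\|\le R_0$. Here $\kappa$ and $R_0$ are any constants, and $\varepsilon_0$ may also depend on $\phi$ and $R_0$.*

**Theorem 3 (Depth).** *Let $\phi(z)=\chi(\operatorname{sign}z_1,\dots,\operatorname{sign}z_p)$, where $\chi$ is the complete majority tree of depth $\ell-1$ and odd fan-in $r$, so $p=r^{\ell-1}$. For each $\rho<2^\ell$ there is a gain $\kappa$ such that, for every $\varepsilon>0$ and every sufficiently large fixed $r$, load $\rho$ is attained to error $\varepsilon$.*

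The frozen layers in Theorem 3 have only $O(M')$ edges. The load is therefore the same if all weights are counted.

# Part I: The Coarse-to-Fine Algorithm

**Theorem 4 (Coarse-to-Fine Fitting).** *Fix $0<s_*<s_0<1$. Suppose:*

- ***Balanced unit:*** *for some $\beta>0$ and all $s_*\le s\le s'\le s_0$,*
$$\Sigma(s)-\Sigma(s')\succeq\frac\beta p\big(\omega'(s)-\omega'(s')\big)I_p.$$
*For $p=1$ this holds with $\beta=1$.*
- ***Affordable schedule:*** *there are $a\in(0,1]$ and a positive, nondecreasing $C^1$ function $U$ on $[s_*,s_0]$ with $U(s_0)>\kappa^{-2}$ and*
$$\rho\cdot\max_{[s_*,s_0]}\left[a^2+\frac{\big((1-a)^2\omega'+U'\big)^2}{4U|\omega''|}\right]<\beta. \tag{1}$$

*Then load $\rho$ is attained to every error $\varepsilon>\kappa^2\big(U(s_*)+\omega(s_*)\big)$, with rows of $W$ of norm at most 1.*

Here $U(s)$ is the error we allow at smoothing level $s$, and $a$ is the fraction of new noise that we cancel.

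**Discrete schedule:** Take $s_t=s_0\lambda^t$ with $s_T=s_*$, and put $\delta_t=s_{t-1}-s_t$ for $1\le t\le T+1$. For $\lambda$ near 1, define $b_t\in[0,1]$ by

$$(1-b_t)^2U(s_{t-1})+(1-a)^2\big(\omega(s_{t-1})-\omega(s_t)\big)=U(s_t),\qquad 1\le t\le T. \tag{2}$$

As $\lambda\to1$, uniformly in $t$,

$$\frac{b_t}{\delta_t}=\frac{(1-a)^2\omega'+U'}{2U}(s_t)+o(1),\qquad \frac{\omega'(s_t)-\omega'(s_{t-1})}{\delta_t}=|\omega''(s_t)|+o(1).$$

Also $\delta_{t+1}=\lambda\delta_t$. By (1), we can fix $\lambda$ and $T$ so that

$$\rho\,\mathrm{cost}_t<\beta\,\delta_{t+1},\qquad \mathrm{cost}_t:=a^2\delta_t+\frac{b_t^2\,U(s_{t-1})}{\omega'(s_t)-\omega'(s_{t-1})}. \tag{3}$$

The rest of the proof uses only (2) and (3) in place of (1), and takes $T+1$ passes. From now on the schedule is fixed, and asymptotic notation refers to the Gaussian regime.

## 4 Steering the Pre-Activations

This section shows which corrections the weights can deliver. Let $\Xi_t$ and $C_t$ denote the matrices with rows $\xi_{d,t}^T$ and $c_{d,t}^T$.

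**Lemma 1 (Steering).** *Let $A$ be a $D\times M_0$ standard Gaussian matrix, with $M_0/M\to1$. For $1\le t\le T$, let $c_{d,t}$ be a given function of $\xi_{d,1},\dots,\xi_{d,t}\in\mathbb R^{M'}$ and of side information for point $d$. The side information is independent across points and independent of $A$. All $c_{d,t}$ take values in one deterministic subspace $E\subseteq\mathbb R^{M'}$.*

*Suppose that, when the $\xi_{d,t}$ are independent standard Gaussians:*

- *$\mathbb E\|c_{d,t}\|^4=O(1)$, uniformly in $d$;*
- *$\|\mathbb E\,C_t^TC_{t'}\|_{\rm op}=o(M)$ for $t\ne t'$;*
- *the eigenvalues of $\mathbb E\,C_t^TC_t/M$ on $E$ lie in $[\eta,1-\eta]$ for a constant $\eta>0$.*

*Then $T+1$ passes suffice to compute $V_1,\dots,V_{T+1}\in\mathbb R^{M_0\times M'}$, with jointly orthonormal columns, and matrices $\Xi_1,\dots,\Xi_{T+1}$ such that*

$$\|AV_t-\Xi_t-C_{t-1}\|_F^2=o_P(D),\qquad C_0:=0.$$

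*The $\Xi_t$ are exactly independent standard Gaussian matrices, independent of the side information.*

*Proof.*

**Step 1: What remains random.** The algorithm sees $A$ only through products $Av$ and $A^Tu$. Let $\mathcal V$ and $\mathcal U$ be the spans of the vectors $v$ and $u$ queried so far. Given the history, the block of $A$ between $\mathcal V^\perp$ and $\mathcal U^\perp$ is standard Gaussian. This follows by induction, because each query reveals an orthogonal projection of that block which the history determines.

**Step 2: One pass.** Let $\mathcal U_t$ be the span of the columns of $C_1,\dots,C_t$, with $\mathcal U_0=0$. Begin with any fixed $V_1$ with orthonormal columns, and set $\Xi_1=AV_1$.

Given $\Xi_1,\dots,\Xi_t$, compute $C_t$ and an orthonormal basis $Q$ of $\mathcal U_t\cap\mathcal U_{t-1}^\perp$. Let $\mathcal W$ be the orthogonal complement of the columns of $V_1,\dots,V_t$ and of $A^T\mathcal U_{t-1}$. Query $A^TQ$ and put

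$$J=Q^TAP_{\mathcal W},\qquad V'=J^+Q^TC_t,\qquad V_{t+1}=V'+O\,(I-V'^TV')^{1/2}.$$

Here $P_{\mathcal W}$ is the orthogonal projector, and $O$ has $M'$ orthonormal columns in $\mathcal W\cap\ker J$. If $\|V'\|_{\rm op}>1$, declare failure and use $V_{t+1}=O$. In both cases $V_{t+1}$ has orthonormal columns in $\mathcal W$.

Query $AV_{t+1}$, draw a fresh standard Gaussian matrix $\Gamma$, and set

$$\Xi_{t+1}=(I-P_{\mathcal U_t})AV_{t+1}+P_{\mathcal U_t}\Gamma.$$

By Step 1, this matrix is standard Gaussian given the history.

**Step 3: Failure is unlikely.** The rows of $(C_1,\dots,C_T)$ are therefore independent. Consequently,

$$\mathbb E\|C_t^TC_{t'}-\mathbb E\,C_t^TC_{t'}\|_F^2=O(D)=o(M^2).$$

So the Gram matrices satisfy the assumed bounds up to $o_P(M)$. In particular, $\|C_t\|_{\rm op}^2\le(1-\eta+o_P(1))M$.

On $\mathcal W$, the matrix $J$ is standard Gaussian with at most $M'$ rows and $(1-o(1))M$ columns. Its singular values are $(1+o_P(1))\sqrt M$. Thus $\|V'\|_{\rm op}<1$ with probability tending to one.

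**Step 4: The correction arrives.** Without failure, $Q^TAV_{t+1}=Q^TC_t$ and $P_{\mathcal U_{t-1}}AV_{t+1}=0$. Hence

$$AV_{t+1}-\Xi_{t+1}-C_t=-P_{\mathcal U_t}\Gamma-P_{\mathcal U_{t-1}}C_t.$$

The first term has expected squared Frobenius norm at most $TM'^2=o(D)$.

For the second, work in coordinates on $E$. The matrix $(C_1,\dots,C_{t-1})$ has least singular value at least $\sqrt{\eta M/2}$ with high probability, and its cross Gram matrix with $C_t$ is $o_P(M)$. So $\|P_{\mathcal U_{t-1}}C_t\|_{\rm op}^2=o_P(M)$. Its squared Frobenius norm is $o_P(MM')=o_P(D)$. ∎

## 5 Correcting One Data Point

This section designs the corrections for one point with rescaled label $y$, where $y^2\le U(s_0)$. All estimates are uniform in $y$.

**Groups and cells:** Divide the units into $n=\lfloor N^{1/4}\rfloor$ groups. Each group has two equal *cells*, one with positive and one with negative output signs. Fewer than $2n$ units are left over. Give these a common weight matrix with unit rows, so that they cancel. Since our hypotheses are strict inequalities, we may discard them and assume $2n\mid N$.

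Let $P$ be the orthogonal projector on $(\mathbb R^p)^N$ that averages within each cell. Its rank is $2np$.

**The uncorrected path:** Give each group an independent $N(0,(1-s_0)I_p)$ vector, shared by its units. This defines $B_0\in(\mathbb R^p)^N$. For independent standard Gaussians $\xi_t\in\mathbb R^{M'}$, put

$$B_t=B_{t-1}+\sqrt{\delta_t}\,\xi_t,\qquad F_t(z)=\frac1{\sqrt N}\sum_i(-1)^i\phi_{s_t}(z_i),$$

$$g_t=\nabla F_t(B_t),\qquad h_t=(I-P)g_t.$$

The cells cancel at time zero, so $F_0(B_0)=0$. Also $Pg_0=g_0$, so $h_0=0$. Everywhere, $\|\nabla F_t\|=O(1)$ and $\|\nabla^2F_t\|_{\rm op}=O(N^{-1/2})$.

**The new noise:** Define

$$\Delta_t=F_t(B_t)-F_{t-1}(B_{t-1})-\langle g_0,B_t-B_{t-1}\rangle.$$

These are martingale differences. Given $B_0$, each is a normalized sum of independent centered terms with bounded fourth moments, so $\mathbb E\Delta_t^4=O(1)$. Gaussian integration by parts gives

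$$\nu_t:=\mathbb E\Delta_t^2=\omega(s_{t-1})-\omega(s_t)-\omega'(s_0)\delta_t.$$

By strict concavity,

$$0<\nu_t\le\delta_t\big(\omega'(s_t)-\omega'(s_0)\big). \tag{4}$$

**The planned error:** Set $e_0=-y$ and

$$e_t=(1-b_t)e_{t-1}+(1-a)\Delta_t.$$

By (2) and induction, $\mathbb Ee_t^2\le U(s_t)$.

**The corrections:** Let $\Lambda_t=\Sigma(s_t)-\Sigma(s_0)$. A $p\times p$ matrix acts on $(\mathbb R^p)^N$ unit by unit, and commutes with $P$. For $1\le t\le T$, define

$$c_t=-\frac{a\Delta_t}{p}\Lambda_t^{-1}h_t-\frac{b_te_{t-1}}{p}(\Lambda_t-\Lambda_{t-1})^{-1}(h_t-h_{t-1}). \tag{5}$$

The inverses exist because the unit is balanced. Each $c_t$ lies in $E=\operatorname{range}(I-P)$, and $\mathbb E\|c_t\|^4=O(1)$. The intended pre-activation is

$$Z=B_0+(I-P)(B_{T+1}-B_0)+\sum_{t=1}^Tc_t.$$

**Lemma 2 (Cost and Effect).**

1. ***Cost:*** *For $t\ne t'$, $\|N\,\mathbb E\,c_tc_{t'}^T\|_{\rm op}=o(1)$. The eigenvalues of $N\,\mathbb E\,c_tc_t^T$ on $E$ lie between a positive constant and $\mathrm{cost}_t/(\beta p)+o(1)$.*
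2. ***Effect:*** *$F_{T+1}(Z)-y=e_T+\Delta_{T+1}+o(1)$ in $L^2$, and $\mathbb E\|Z-B_{T+1}\|^2=o(N)$.*

*Proof.* Put $\gamma_{i,t}=\nabla\phi_{s_t}(B_{t,i})-\nabla\phi_{s_0}(B_{0,i})$. These vectors are bounded. Given $B_0$, they are centered and independent across $i$. The martingale property gives $\mathbb E\,\gamma_{i,t}\gamma_{i,t'}^T=\Lambda_{\min(t,t')}$.

**Step 1: Scalars decouple from gradients.** Let $S,S'$ be linear combinations of $1,\Delta_1,\dots,\Delta_T$ with bounded coefficients. We claim that, in operator norm,

$$N\,\mathbb E[SS'h_th_{t'}^T]=\mathbb E[SS']\,\Lambda_{\min(t,t')}(I-P)+o(1). \tag{6}$$

The $(i,j)$ block of $N\,\mathbb E[SS'(g_t-g_0)(g_{t'}-g_0)^T]$ is

$$(-1)^{i+j}\,\mathbb E[SS'\gamma_{i,t}\gamma_{j,t'}^T].$$

Delete the groups of $i$ and $j$ from the sums defining $S$ and $S'$. This changes them by $O(n^{-1/2})$ in $L^2$ and makes them independent of $\gamma_{i,t}$ and $\gamma_{j,t'}$. So the diagonal blocks are $\mathbb E[SS']\Lambda_{\min(t,t')}+o(1)$ and the others are $o(1)$, uniformly.

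By exchangeability, an off-diagonal block depends only on the cells of $i$ and $j$. The matrix is therefore the sum of two parts. One is constant on pairs of cells. The other is block diagonal, with blocks $\mathbb E[SS']\Lambda_{\min(t,t')}+o(1)$. Multiplying on both sides by $I-P$ removes the first part and proves (6).

**Step 2: Cost.** Apply (6) to (5), with $t'<t$.

- The first term of $c_t$ contributes $o(1)$, because $\Delta_t$ is uncorrelated with the scalars in $c_{t'}$.
- The second contributes $o(1)$, because $\Lambda_{\min(j,t)}=\Lambda_{\min(j,t-1)}$ for $j\le t'$.

For $t'=t$, use $\mathbb E[\Delta_te_{t-1}]=0$ to get

$$N\,\mathbb E\,c_tc_t^T=\frac1{p^2}\Big[a^2\nu_t\Lambda_t^{-1}+b_t^2\,\mathbb Ee_{t-1}^2\,(\Lambda_t-\Lambda_{t-1})^{-1}\Big](I-P)+o(1).$$

The first summand gives the positive lower bound. Balance, (4) and $\mathbb Ee_{t-1}^2\le U(s_{t-1})$ give the upper bound.

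**Step 3: Each correction has the planned effect.** Conditional independence gives $\mathbb E\|P(g_t-g_0)\|^2=O(n/N)$. Thus, for any fixed $p\times p$ matrix $\Omega$,

$$\langle\Omega h_t,g_{T+1}\rangle=\frac1N\sum_i\gamma_{i,T+1}^T\Omega\,\gamma_{i,t}+o_P(1)\ \longrightarrow\ \operatorname{tr}(\Omega\Lambda_t).$$

The limit is the law of large numbers over the independent groups. The left side is bounded, so it converges in $L^4$. Substituting in (5), we obtain in $L^2$

$$\langle c_t,g_{T+1}\rangle=-a\Delta_t-b_te_{t-1}+o(1). \tag{7}$$

**Step 4: Sum the effects.** Let $u=P(B_{T+1}-B_0)$. Then $Z-B_{T+1}=\sum_tc_t-u$, and its norm has fourth moment $O(n^2)$. This gives the second assertion of part 2. It also bounds the first-order Taylor remainder of $F_{T+1}$ at $B_{T+1}$ by $O(n/\sqrt N)=o(1)$ in $L^2$.

Next,

$$\langle g_{T+1},u\rangle=\langle g_0,B_{T+1}-B_0\rangle+\langle P(g_{T+1}-g_0),u\rangle.$$

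Since $P(g_{T+1}-g_0)$ is bounded, its norm has fourth moment $O(n/N)$. By Cauchy–Schwarz, the last term has second moment $O(n^{3/2}/\sqrt N)=o(1)$. Together with (7), this gives

$$F_{T+1}(Z)=\sum_{t\le T+1}\Delta_t-\sum_{t\le T}(a\Delta_t+b_te_{t-1})+o(1)=\Delta_{T+1}+e_T-e_0+o(1).$$

Finally, $e_0=-y$. ∎

## 6 Assembling the Weights

This section proves Theorem 4.

**Step 1: Split the features.** Write $x=(x^{\rm first},x^{\rm main},x^{\rm last})$, with $np$, $M_0$ and $M'$ coordinates. Then $M_0/M\to1$. Define the linear map $B_0(x)$ by giving each group its own $p$ coordinates of $\sqrt{1-s_0}\,x^{\rm first}$. Let $A$ have rows $x_d^{\rm main}$.

**Step 2: Steer.** For point $d$, use the corrections (5) with label $y_d/\kappa$ and side information $B_0(x_d)$. Apply Lemma 1 to $c_{d,t}/\sqrt{\delta_{t+1}}$. Its hypotheses follow from Lemma 2.1. In particular, by (3) the largest eigenvalue is at most

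$$\frac{D}{MN}\cdot\frac{\mathrm{cost}_t}{\beta p\,\delta_{t+1}}+o(1)\ \longrightarrow\ \frac{\rho\,\mathrm{cost}_t}{\beta\,\delta_{t+1}}<1.$$

Output the matrix $W$ defined by

$$Wx=\underbrace{B_0(x)+(I-P)\sum_{t=1}^{T+1}\sqrt{\delta_t}\,V_t^Tx^{\rm main}}_{\hat Z(x)}+\sqrt{s_{T+1}}\,x^{\rm last}.$$

Each row has squared norm at most $(1-s_0)+\sum_t\delta_t+s_{T+1}=1$.

**Step 3: The smoothed network fits.** Lemma 1 gives $\sum_d\|\hat Z(x_d)-Z_d\|^2=o_P(D)$, and $F_{T+1}$ is $O(1)$-Lipschitz. The variables $e_{d,T}+\Delta_{d,T+1}$ are independent across $d$ and have bounded fourth moments. By Lemma 2.2,

$$\frac1D\sum_d\big(F_{T+1}(\hat Z(x_d))-y_d/\kappa\big)^2\le U(s_T)+\nu_{T+1}+o_P(1).$$

**Step 4: The true network fits.** The algorithm never reads $x_d^{\rm last}$. Given everything else, the differences

$$\zeta_d=f_3(Wx_d)/\kappa-F_{T+1}(\hat Z(x_d))$$

are independent and centered, with bounded fourth moments. The variance of $\zeta_d$ is $N^{-1}\sum_iv(\hat Z(x_d)_i)$, where

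$$v(z)=\tfrac12\,\mathbb E\big(\phi(z+\sqrt{s_{T+1}}\,g)-\phi(z+\sqrt{s_{T+1}}\,g')\big)^2$$

for independent standard Gaussians $g,g'$. This function is bounded, and differentiating the Gaussian densities shows that it is Lipschitz.

By Lemma 2.2, replacing $\hat Z(x_d)$ with $B_{d,T+1}$ changes the average variance by $o_P(1)$. That average therefore tends to $\omega(s_{T+1})$. The cross terms with Step 3 average to $o_P(1)$. Since $\nu_{T+1}+\omega(s_{T+1})\le\omega(s_T)$,

$$\bar{\mathcal E}(W)\le\kappa^2\big(U(s_T)+\omega(s_T)\big)+o_P(1).\qquad∎$$

# Part II: The Loads Attained

## 7 Two-Layer Networks

**Proof of Theorem 1.1.** Write $q=1-s$. For the sign function, Sheppard's formula gives $\omega(s)=\frac2\pi\arccos q$. Hence

$$\omega'=\frac{2}{\pi\sqrt{1-q^2}},\qquad|\omega''|=\frac{2q}{\pi(1-q^2)^{3/2}}.$$

Choose

$$a=\frac12,\qquad s_0=1-\frac1{\sqrt2},\qquad U=\frac{q\sqrt{1-q^2}}{2\pi}.$$

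The function $U$ is nondecreasing in $s$ on $(0,s_0]$, and $U(s_0)=1/(4\pi)>1/16\ge\kappa^{-2}$. Differentiating in $s$ gives

$$\frac{\omega'}4+U'=\frac{q^2}{\pi\sqrt{1-q^2}},\qquad4U|\omega''|=\frac{4q^2}{\pi^2(1-q^2)}.$$

The bracket in (1) therefore equals

$$\frac14+\frac{q^2}4\le\frac12.$$

So (1) holds for every $\rho<2$ and every $s_*>0$.

**Number of passes:** Each of $U$, $|\omega''|$ and $\omega'/4+U'$ is a power of $s$ times a positive continuous function on $[0,s_0]$. The powers are $1/2$, $-3/2$ and $-1/2$. As $\lambda\to1$, each function varies by a factor $1+o(1)$ over $[s_t,s_{t-1}]$, and $b_t=O(1-\lambda)$, uniformly over all $t\ge1$.

One value $\lambda=\lambda(\rho)$ thus gives (3) for every $T$. The error bound is $O(\kappa^2\lambda^{T/2})$, so $T=O(\log(1/\varepsilon))$ suffices. ∎

**Proof of Theorem 2.1.**

**Rough activations:** Suppose $\omega(s)\sim cs^H$. Since $\omega'$ and $|\omega''|$ are monotone, the monotone density theorem lets us differentiate this relation twice:

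$$\omega'\sim cHs^{H-1},\qquad|\omega''|\sim cH(1-H)s^{H-2}.$$

Take $a=H$ and $U=(1-H)^2\omega$. As $s\to0$, the bracket in (1) is

$$H^2+(1-H)^2\frac{\omega'^2}{\omega|\omega''|}\ \longrightarrow\ H^2+H(1-H)=H. \tag{8}$$

For $\rho<1/H$, first choose $s_0$ small. Then take any $\kappa>U(s_0)^{-1/2}$. Finally, choose $s_*$ small enough for the desired error.

**Any activation, $\rho<1$:** Choose $\eta>0$ with $\rho(1+\eta^2)<1$. Take $a=1$, $s_0=\frac12$, $s_*\le\frac14$, and

$$\sqrt{U(s)}=\tau+\eta\int_{s_*}^s\sqrt{|\omega''|},\qquad\tau>0.$$

The bracket in (1) equals $1+\eta^2$. Any gain with $\kappa^{-1}\le\eta\int_{1/4}^{1/2}\sqrt{|\omega''|}$ is allowed. Choose $\tau$ and $s_*$ small enough for the desired error. ∎

## 8 Deeper Threshold Networks

This section proves Theorem 3. Write $q=1-s$ and $\psi(q)=\frac2\pi\arcsin q$.

**Step 1: The unit is balanced.** Identify $\chi$ with its multilinear extension, and let $\sigma_s$ be the smoothed sign function. Then

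$$\phi_s(z)=\chi(\sigma_s(z_1),\dots,\sigma_s(z_p)),\qquad\partial_j\phi_s=\sigma_s'(z_j)\,\partial_j\chi.$$

For $z_j\sim N(0,q)$, we have

$$\mathbb E\sigma_s=\mathbb E\sigma_s\sigma_s'=0,\qquad\mathbb E\sigma_s'=\sqrt{2/\pi},\qquad\mathbb E\sigma_s'^2=\psi'(q).$$

For $i\ne j$, the product $\partial_i\chi\,\partial_j\chi$ is affine in each of $\sigma_s(z_i)$ and $\sigma_s(z_j)$. In the entry $\Sigma_{ij}$, both factors $\sigma_s'$ can therefore be replaced by their means. The diagonal entries are $\psi'(q)\,\mathbb E(\partial_j\chi)^2$, and by symmetry each equals $\omega'(s)/p$. Thus

$$\Sigma(s)=\frac2\pi\,\mathbb E[\nabla\chi\nabla\chi^T]+\big(1-\sqrt{1-q^2}\big)\frac{\omega'(s)}pI_p.$$

The vector $\nabla\chi$ is multilinear in independent martingales, so it is a martingale. The first term therefore increases in the semidefinite order as $s$ decreases. The factor $1-\sqrt{1-q^2}$ also increases. Hence the unit is balanced with

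$$\beta=1-\sqrt{1-(1-s_0)^2}.$$

This value does not depend on $r$, and it tends to 1 as $s_0\to0$.

**Step 2: Depth halves the exponent.** The noise stability of majority on $r$ bits tends to $\psi$ as $r\to\infty$ [O'Donnell 2014, Chapter 2]. The convergence is uniform on $[0,1]$ by monotonicity. Stabilities compose along the tree, because the inputs to each gate are independent and unbiased. Therefore

$$\omega(s)\ \longrightarrow\ \omega_\infty(s):=1-\psi^{\circ\ell}(1-s).$$

The functions $1-\omega$ are power series in $q$ with nonnegative coefficients summing to 1. Their derivatives therefore converge uniformly on compact subsets of $0\le q<1$.

Since $1-\psi(1-s)\sim\frac{2\sqrt2}\pi\sqrt s$, we have $\omega_\infty(s)\sim c_\ell s^H$ with $H=2^{-\ell}$.

**Step 3: Choose the constants.** Take $a=H$ and $U=(1-H)^2\omega_\infty$. Since $\rho H<1$, equation (8) and Step 1 give an $s_0$ for which $\omega_\infty$ satisfies (1), whatever $s_*$ is.

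Fix $\kappa>U(s_0)^{-1/2}$. Choose $s_*$ with $\kappa^2\big(U(s_*)+\omega_\infty(s_*)\big)<\varepsilon$. By Step 2, these strict inequalities hold with $\omega$ in place of $\omega_\infty$ for all large $r$. Theorem 4 now applies. ∎

# Part III: The Error That Cannot Be Absorbed

## 9 Counting Output Vectors

This section proves Theorems 1.2 and 2.2. Give $\mathbb R^D$ the norm $\|u\|_D^2=D^{-1}\sum_du_d^2$. Let $\mathcal F\subset\mathbb R^D$ be the set of output vectors of a single neuron.

**Lemma 3 (Covering the Network).** *Suppose $\mathcal F$ has norms at most $C_0\ge1$, and contains a $\tau$-net of size at most $(C_0/\tau)^K$ for each $0<\tau\le1$. Let $\kappa\ge1$ and $0<\eta,\epsilon<1$. Then the set*

$$\Big\{\sum_{i\le N}v_if_i:\ f_i\in\mathcal F,\ \|v\|_2\le\kappa\Big\}$$

*can be covered by at most*

$$(C/\epsilon)^{(1+12\eta)NK}\,(C\sqrt N/\epsilon)^N$$

*balls of radius $\epsilon$, where $C$ depends only on $C_0,\kappa,\eta$.*

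*Proof.*

**Step 1: Round the output weights.** Replace $v$ by a point of a net of its ball, with mesh $\epsilon/(2C_0\sqrt N)$. This moves the output by at most $\epsilon/2$ and leaves at most $(C\sqrt N/\epsilon)^N$ choices.

**Step 2: Expand each neuron by scale.** Put $\tau=\epsilon\sqrt\eta/(11\kappa)$. Let $\pi_jf$ be the nearest point to $f$ in the $\tau2^{-j}$-net. Then

$$f_i=\pi_0f_i+\sum_{j\ge1}(\pi_jf_i-\pi_{j-1}f_i),$$

and term $(i,j)$ has norm at most $3\tau2^{-j}$.

**Step 3: Keep few fine terms.** Keep every $\pi_0f_i$. Keep term $(i,j)$ independently with probability $\eta2^{-j}$, and divide it by that probability if it is kept. This gives an unbiased estimate of the network output, with expected squared error at most

$$\kappa^2\sum_{j\ge1}\frac{9\tau^24^{-j}}{\eta2^{-j}}=\frac{9\kappa^2\tau^2}\eta.$$

The set $\mathcal I$ of kept terms satisfies $\mathbb E\sum_{(i,j)\in\mathcal I}j=2\eta N$. By two applications of Markov's inequality, some $\mathcal I$ has both

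$$\text{squared error}\le\frac{27\kappa^2\tau^2}{\eta}<\frac{\epsilon^2}4\qquad\text{and}\qquad\sum_{(i,j)\in\mathcal I}j\le6\eta N.$$

**Step 4: Count.** The number of sets $\mathcal I$ satisfying the second bound is at most

$$2^{6N}\prod_{j\ge1}(1+2^{-j})^N\le(64e)^N.$$

A term at level $j$ has at most $(2C_0/\tau)^{2jK}$ possible values. The base points have at most $(C_0/\tau)^{NK}$ choices in total. Multiplying these counts proves the lemma. ∎

**Random labels:** Suppose $D\ge(1+\gamma)NK$ for a fixed $\gamma>0$, with $K\to\infty$ and $\log N=o(K)$. Choose $\eta<\min(1,\gamma/12)$.

If some network has error at most $\epsilon^2$, then the label vector lies within $2\epsilon$ of a covering center. By the volume formula for a Euclidean ball, this has probability at most $(\epsilon\sqrt{2\pi e})^D\le(5\epsilon)^D$ for each center. The logarithm of the union bound is at most

$$D\left[\frac{1+12\eta}{1+\gamma}\log\frac C\epsilon+\log(5\epsilon)+o(1)\right].$$

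For a small enough constant $\epsilon$, this is eventually below $-D$. It remains to identify $K$, with $N=M'$.

**Proof of Theorem 1.2.** Haussler [1995] proved that a Boolean class of VC dimension $d$ has a $\delta$-net in normalized Hamming distance of size at most $e(d+1)(2e/\delta)^d$, on any finite set of points. Halfspaces have $d=M+1$. For sign vectors, the squared distance $\|\cdot\|_D^2$ is four times the normalized Hamming distance. So Lemma 3 applies with an absolute $C_0$ and $K=2(M+1)$. ∎

**Proof of Theorem 2.2.** With probability tending to one, $\|X\|_{\rm op}\le3\sqrt D$. On this event, Jensen's inequality shows that moving $(w,\theta)$ by $\delta$ moves a neuron's output vector by at most $L(4\delta)^H$. Covering the parameter ball gives $K=(M+1)/H$. ∎

## 10 Discussion

**Why two.** On Gaussian data, rotating a threshold unit by an angle $\delta$ flips a fraction of order $\delta$ of its outputs. Its output vector therefore moves by about $\sqrt\delta$. Determining the outputs to a given number of digits requires twice as many digits in each weight. Part III shows that the weights carry no more information than this, and Part I shows that an efficient algorithm can use all of it.

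**Scope and limitations.**

- The fits are approximate, with $\varepsilon$ fixed before the sizes grow. We claim no rate in $M'$.
- The algorithm uses smoothed gradients and orthogonalization. We do not show that ordinary stochastic gradient descent does the same.
- The converses assume bounded output norm.
- Theorem 3 is only a lower bound, and its fan-in depends on $\varepsilon$.

**Consistency with NP-completeness.** The hardness of training threshold networks [Blum and Rivest 1992; S, Part III] concerns adversarial data. Theorem 1.1 concerns random features.

## 11 Open Problems

1. **Plain noisy descent.** Does gradient descent with slowly annealed weight noise attain every load below 2?
2. **Other features and widths.** Does Theorem 1.1 hold for non-Gaussian features, or for $M'\ge M$?
3. **Depth.** Is $2^\ell$ the limit for efficient algorithms on majority trees?

## 12 Conclusion

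The rank of a fixed rate matrix allows one label per weight. For two-layer Lipschitz networks with bounded weights on Gaussian features, that is the true limit. Threshold units supply new gradient directions at every scale. In the Gaussian regime, these directions let an efficient algorithm absorb the ghost error up to two labels per weight, which is optimal at bounded output norm, and up to $2^\ell$ labels per weight with $\ell$ layers of large fan-in.
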